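# A randomly perturbed Newton method without safeguards for large weakly coupled systems of nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of $n$ weakly coupled blocks of nonlinear equations. Each block, taken alone, has at least one zero, has only nonsingular zeros, and satisfies a polynomial-like growth condition. The Jacobian may be singular elsewhere, and the residual norm may have exponentially many spurious local minimizers. We prove that Newton's method, with suitable random perturbations of the diagonal blocks of the Jacobian and with every step accepted, converges almost surely to a zero from every starting point. From a bounded start, $O(\log(n/\epsilon))$ iterations give accuracy $\epsilon$ with high probability. The coupling is measured by row sums of $\sigma$th powers, $\sigma<1$, and its admissible size depends on the blocks and the perturbation but not on $n$. The result fails for $\sigma=1$. On an uncoupled cubic system covered by the theorem, and from a random start, every monotone line search along Newton's direction needs at least $n^{1/5}$ iterations with high probability.

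**Key words.** nonlinear equations, Newton's method, global convergence, filter methods, Anderson localization

**AMS subject classifications.** 65H10, 65K05, 60J05

## 1. Introduction

We study Newton's method, with no test for accepting its steps, on a large system

$$c(x)=0. \tag{1.1}$$

The unknowns and the equations are grouped into $n$ blocks of fixed size $r$, and

$$c_i(x)=p_i(x_i)+g_i(x),\qquad x_i\in\mathbb R^r,\quad i=1,\dots,n. \tag{1.2}$$

The $p_i$ are local nonlinearities and $g$ is a weak coupling, as in a discretized problem where reaction dominates transport. Our running example is

$$x_i^3-3x_i+\tfrac{16}{5}+(Bx)_i=0,\qquad i=1,\dots,n, \tag{1.3}$$

where $B$ is sparse with small entries. Already for $B=0$, the sum of squared residuals has $2^n$ strict local minimizers, and only one of them is a zero.

Our question comes from Gould, Leyffer, and Toint [8]. They compared their multidimensional filter algorithm with a monotone trust-region method and with a "dare-devil" variant that accepts every step. This variant was unexpectedly reliable on large problems, and was often faster than the monotone method. One explanation they offered was that it converges on a large class of systems, for reasons not yet understood.

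Classical global results for undamped Newton steps use convexity and inverse positivity [16, section 13.3]. Complexity bounds for reaching a zero with safeguarded Gauss–Newton methods use nondegeneracy or convexity conditions that exclude spurious minimizers [15, 18]. When the Jacobian can be singular, much is known in one variable, including Barna's theorem on polynomials with real zeros [3] and Sumi's theorem on randomly relaxed steps [17]. The dynamics of two quadratic equations are already intricate [10]. Randomized Newton methods in several variables can be analyzed by waiting for the iterate to enter a local basin [11]. For (1.2), waiting for $n$ blocks to do so together gives only a bound exponential in $n$.

We prove that a perturbed Newton iteration solves (1.2) in a number of steps logarithmic in $n$, for all couplings below a threshold independent of $n$ (Theorem 3.6). The blocks must have nonsingular zeros and satisfy a growth condition. If Newton's method converges from a dense set on each block alone, as it does in (1.3), the perturbation may be arbitrarily small. The threshold depends on the size of the perturbation, so the theorem does not cover the unperturbed iteration.

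Zeros persist under weak coupling by the implicit function theorem [13], but the behavior of Newton's method does not follow from this. Unlike the coupled map lattices of [12], the Newton map is not a small perturbation of a product map. Among many unsolved blocks, some are typically almost singular. Their steps are huge and are transmitted through the linear solve. We control this transmission with the fractional moment method that Aizenman and Molchanov [2] developed for Anderson localization. Localization estimates have been used in Newton schemes started near an approximate solution, for instance in [5]. Here they control the iteration from arbitrary starting points.

Section 2 states the algorithm and section 3 proves its convergence. Section 4 compares it with line searches and with the filter on uncoupled systems, and shows that small ordinary row sums of the coupling do not suffice. Section 5 concludes.

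## 2. Newton steps with a perturbed Jacobian

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^r$ and for the induced matrix norm, and set $\|x\|_\infty=\max_i|x_i|$. The Jacobian of $c$ is $J$, with blocks $J_{ij}$. Iteration numbers are superscripts.

Let $\mathcal C$ be the set of $r\times r$ matrices with entries in $[-1,1]$. Every $\Xi\in\mathcal C$ satisfies $|\Xi|\le r$.

### 2.2. The algorithm

The *uniform* variant perturbs every diagonal block, and so models Newton's method with a slightly inaccurate Jacobian. The *selective* variant perturbs only blocks that are unsolved or nearly singular.

**Algorithm 2.1. Perturbed Newton Algorithm.**

**Step 0: Initialization.** Choose $x^0$, a size $\eta>0$ and, in the selective variant, a threshold $\tau>0$. Set $k=0$.

**Step 1: Select the blocks.** In the uniform variant, let $\mathcal I=\{1,\dots,n\}$. In the selective variant, let $\mathcal I$ consist of those $i$ for which $|c_i(x^k)|>\tau$ or $J_{ii}(x^k)$ has a singular value below $\tau$.

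**Step 2: Perturb the Jacobian.** Draw $\Xi_i$, $i\in\mathcal I$, independently and uniformly from $\mathcal C$. Let $D$ be block diagonal, with $D_i=\eta\Xi_i$ for $i\in\mathcal I$ and $D_i=0$ otherwise.

**Step 3: Take the full step.** Solve $(J(x^k)+D)s^k=-c(x^k)$ and set $x^{k+1}=x^k+s^k$. Increase $k$ by one and return to Step 1.

## 3. Global convergence

We make the following assumptions on the problem.

**A1:** The $p_i$ belong to a set $\mathcal P$ of $C^1$ maps $\mathbb R^r\to\mathbb R^r$ that is compact for $C^1$ convergence on bounded sets. Every $p\in\mathcal P$ has a zero, and $p'$ is nonsingular at all its zeros.

**A2:** There are $\lambda\in(0,1)$ and $R_0>0$ such that, for $p\in\mathcal P$ and $|u|\ge R_0$, the matrix $p'(u)$ is nonsingular and $|u-p'(u)^{-1}p(u)|\le\lambda|u|$. Moreover, $|p'(u)^{-1}|\to0$ as $|u|\to\infty$, uniformly in $p$.

**A3:** The map $g$ is $C^1$, and there are numbers $b_{ij}$ such that, for all $i$, $j$, and $x$,

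$$|g_i(0)|\le\beta,\qquad |\partial_jg_i(x)|\le b_{ij},\qquad \sum_jb_{ij}^\sigma\le\beta^\sigma .$$

Throughout this section $\sigma\in(0,1)$ is fixed. We often use the inequality $(\sum y_j)^\sigma\le\sum y_j^\sigma$ for $y_j\ge0$. It gives, for instance, $\sum_jb_{ij}\le\beta$.

By A2, $|p(u)|\to\infty$ as $|u|\to\infty$, uniformly in $p$. The sets $\{(p,u):|p(u)|\le t\}$ are therefore compact, and they decrease to the set of zeros as $t\to0$. By A1, there are $\mu\ge1$ and $\tau_0\in(0,1/(2\mu)]$ such that $|p(u)|\le2\tau_0$ implies

$$|p'(u)^{-1}|\le\mu,\qquad |p'(\tilde u)-p'(u)|\le\frac1{40\mu}\quad\text{for }|\tilde u-u|\le5\mu\tau_0. \tag{3.1}$$

Define

$$\eta_0=2\max\{|p'(u)|:p\in\mathcal P,\ |u|\le R_0\},\qquad \eta_1=\frac1{40\mu r}.$$

We say that $\mathcal P$ has *dense basins* if, for each $p\in\mathcal P$, the exact Newton method for $p$ converges to a zero from a dense set of starting points. Our last assumption concerns the parameters.

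**A4:** In the uniform variant, $\mathcal P$ has dense basins and $\eta\le\eta_1$. In the selective variant, $\tau\le\tau_0$, and either $\mathcal P$ has dense basins or $\eta\ge\eta_0$.

Thus A4 can be met for every family satisfying A1 and A2. In the uniform variant we put $\tau=\tau_0$ for the analysis. Then, in both variants,

$$i\notin\mathcal I\quad\Longrightarrow\quad |c_i|\le\tau\ \text{ and }\ |J_{ii}^{-1}|\le1/\tau. \tag{3.2}$$

The letter $\kappa$ denotes positive constants that depend only on $\mathcal P,\sigma,\eta,\tau$ and may change from line to line.

### 3.1. A single block

The step of one block under an external forcing $h$ is described by

$$T_p(u,E,h)=u-(p'(u)+E)^{-1}(p(u)+h).$$

Fix $\lambda_1\in(\lambda,1)$. By A2 there is $R\ge\max(1,R_0)$ such that, for $|u|>R$ and $|E|\le r\eta$,

$$|p(u)|\ge1,\qquad |(p'(u)+E)^{-1}|\le1,\qquad |T_p(u,E,0)|\le\lambda_1|u|-1. \tag{3.3}$$

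For the last inequality, note that $T_p(u,E,0)-T_p(u,0,0)=(p'+E)^{-1}E\,(p')^{-1}p=o(|u|)$.

Inside the ball of radius $R$, a block can be steered to a zero in a way that tolerates some forcing.

**Lemma 3.1.** *Suppose that* A1, A2, *and* A4 *hold. There are $\delta\in(0,\tau/4]$, with $r\eta\delta\le1/(40\mu)$, and open sets $O_1\subseteq\dots\subseteq O_m$ in $\mathcal P\times\mathbb R^r$ such that*

$$O_1=\{(p,u):|p(u)|<2\tau\},\qquad O_m\supseteq\mathcal P\times\{|u|\le R\}.$$

*Moreover, if $l\ge2$ and $(p,u)\in O_l\setminus O_{l-1}$, then there is $\Xi_0\in\mathcal C$ such that*

$$(p,T_p(u,\eta\Xi,h))\in O_{l-1} \tag{3.4}$$

*whenever $|h|\le\delta$ and the entries of $\Xi-\Xi_0$ have modulus at most $\delta$.*

*Proof.* We first show that every $(p,u)$ can be brought into $O_1$ by finitely many moves $u\mapsto T_p(u,\eta\Xi,0)$ with $\Xi\in\mathcal C$. We stop if we reach a zero, so we may assume $p(u)\ne0$ at each move.

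Suppose that $\mathcal P$ has dense basins. The map $\Xi\mapsto T_p(u,\eta\Xi,0)$ is open where it is defined. One move therefore reaches a point from which Newton's method converges, and we continue with $\Xi=0$.

Suppose instead that $\eta\ge\eta_0$. Moves with $\Xi=0$ bring $u$ into the ball of radius $R_0$. By A1 and A2, this ball contains a zero $u_*$. Choose a multiple $M$ of an orthogonal matrix with $M(u_*-u)=-p(u)$. Then $|M|\le\eta_0/2$, so $\Xi=(M-p'(u))/\eta$ lies in $\mathcal C$. This move takes $u$ to $u_*$.

For $\delta>0$, now define $O_l(\delta)$ recursively as the union of $O_{l-1}(\delta)$ and the set of pairs for which (3.4) holds with some $\Xi_0$. These sets are open, because $(\Xi,h)$ ranges over a compact set. They grow as $l$ increases or $\delta$ decreases. By continuity and induction on the number of moves, every pair belongs to one of them. Hence one of them contains the compact set $\mathcal P\times\{|u|\le R\}$, and we may decrease $\delta$ as required. □

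### 3.2. Localization of the step

We now fix an arbitrary iterate $x$. Until Theorem 3.6, expectations refer to the single step $s$ from $x$ to $x^+=x+s$. Put $H=J(x)+D$ and

$$Q=(b_{ij}^\sigma),\qquad \kappa_0=\max\left[\frac{(r^2/\eta)^\sigma}{1-\sigma},\ \tau^{-\sigma}\right].$$

We assume from now on that

$$\kappa_0\beta^\sigma\le\tfrac12,\qquad \beta(1+R)\le\tfrac12\delta. \tag{3.5}$$

The nonnegative matrix $K=\kappa_0\sum_{l\ge0}(\kappa_0Q)^l$ then satisfies $K=\kappa_0(I+QK)$, and its row sums are at most $2\kappa_0$.

The next lemma adapts the argument of [2] to a nonsymmetric block matrix in which only some diagonal blocks are random.

**Lemma 3.2.** *Suppose that* A3 *and* (3.5) *hold. Then $H$ is almost surely nonsingular, and $\mathbb E|(H^{-1})_{ij}|^\sigma\le K_{ij}$ for all $i,j$.*

*Proof.* Let $M$ be a fixed $r\times r$ matrix and let $\Xi$ be uniform in $\mathcal C$. A unit vector orthogonal to $r-1$ rows of $M+\eta\Xi$ has a component of modulus at least $r^{-1/2}$. The remaining row thus lies within distance $t$ of their span with probability at most $t\sqrt r/\eta$. The reciprocals of these $r$ distances are the norms of the columns of the inverse. Therefore

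$$\mathbb P\big(|(M+\eta\Xi)^{-1}|>y\big)\le\frac{r^2}{\eta y},\qquad \mathbb E|(M+\eta\Xi)^{-1}|^\sigma\le\kappa_0. \tag{3.6}$$

We prove the lemma for every principal block submatrix $H^\Lambda$, by induction on the size of $\Lambda\subseteq\{1,\dots,n\}$. Write $G^\Lambda$ for its inverse, extended by zero, and fix $j\in\Lambda$.

If $\Lambda\cap\mathcal I$ is empty, then $H^\Lambda$ is nonsingular by block diagonal dominance, since $\beta<\tau$. Otherwise take any $i\in\Lambda\cap\mathcal I$ and let $\Lambda'=\Lambda\setminus\{i\}$. The Schur complement of $H^{\Lambda'}$ has the form $M+\eta\Xi_i$, with $M$ independent of $\Xi_i$. Hence $H^\Lambda$ is almost surely nonsingular, and

$$G^\Lambda_{ij}=(M+\eta\Xi_i)^{-1}\Big(\delta_{ij}I-\sum_{l\in\Lambda'}H_{il}G^{\Lambda'}_{lj}\Big),$$

where $\delta_{ij}$ is Kronecker's symbol. The second factor is also independent of $\Xi_i$. Integrating first over $\Xi_i$, and using (3.6) and the induction hypothesis, we obtain

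$$\mathbb E|G^\Lambda_{ij}|^\sigma\le\kappa_0(I+QK)_{ij}=K_{ij}\qquad(i\in\Lambda\cap\mathcal I).$$

It remains to treat $i\in\Lambda\setminus\mathcal I$. Put $y_l=|G^\Lambda_{lj}|^\sigma$. Row $i$ of $H^\Lambda G^\Lambda=I$ and (3.2) give

$$y_i\le\kappa_0\Big(\delta_{ij}+\sum_lQ_{il}y_l\Big).$$

If the largest $y_l$ has its index outside $\mathcal I$, it is therefore at most $2\kappa_0$. So all the $y_l$ are integrable. The numbers $e_l=\mathbb Ey_l-K_{lj}$ are nonpositive for $l\notin\Lambda\setminus\mathcal I$, while for $i\in\Lambda\setminus\mathcal I$,

$$e_i\le\kappa_0\sum_lQ_{il}e_l\le\tfrac12\max\big(0,\max_le_l\big).$$

Hence they are all nonpositive. □

We call block $i$ *quiet* if $|p_i(x_i)|<2\tau$ and $|c_i(x)|\le\tau$, *far* if $|x_i|>R$, and *intermediate* otherwise. By (3.3), no block is both quiet and far. We measure its error by

$$v_i(x)=\begin{cases}|c_i(x)|^\sigma&\text{if it is quiet},\\ 1&\text{if it is intermediate},\\ |x_i|^\sigma&\text{if it is far}.\end{cases}$$

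The influence of the coupling on block $i$ is measured by

$$w_i=\sum_jb_{ij}\big(v_j^{1/\sigma}+|s_j|\big),$$

and we call the block *disturbed* if $w_i>\delta/2$. Row $i$ of the Newton system reads

$$(p_i'(x_i)+D_i)s_i=-p_i(x_i)-h_i,\qquad h_i=g_i(x)+(g'(x)s)_i. \tag{3.7}$$

Since $|x_j|\le R+v_j^{1/\sigma}$, assumption A3 and (3.5) give

$$|g_i(x)|\le\tfrac12\delta+\sum_jb_{ij}v_j^{1/\sigma},\qquad \max\big(|g_i(x)|,|h_i|,|g_i(x^+)|\big)\le\tfrac12\delta+w_i. \tag{3.8}$$

We write $\mathcal R_i$ for any quantity $\sum_jL_{ij}v_j(x)$ in which $L$ is a nonnegative matrix, **independent of $x$**, with row sums at most $\kappa\beta^\sigma$. Sums and constant multiples of such quantities have the same form.

**Lemma 3.3.** *Suppose that* A1–A4 *and* (3.5) *hold. Then*

$$\mathbb E|s_i|^\sigma\le\kappa v_i+\mathcal R_i,\qquad \mathbb Ew_i^\sigma\le\mathcal R_i,\qquad \mathbb P(i\text{ is disturbed})\le\mathcal R_i.$$

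*Proof.* Let $z_j=-p_j'(x_j)^{-1}p_j(x_j)$ for far blocks and $z_j=0$ for the others. By A2, $|z_j|^\sigma\le2v_j$. We have

$$s=z-H^{-1}(c+Hz).$$

Block $j$ of $c+Hz$ equals $(g'z)_j$ plus one further term. That term is $c_j$ if $j$ is quiet, $p_j+g_j$ if it is intermediate, and $g_j+D_jz_j$ if it is far. In the last two cases $v_j\ge1$. Hence (3.8) gives, for every value of $D$,

$$|(c+Hz)_j|^\sigma\le\kappa\big(v_j+(Qv)_j\big).$$

Lemma 3.2 now yields $\mathbb E|s_i|^\sigma\le2v_i+\kappa(K(I+Q)v)_i$. The matrix $K(I+Q)-\kappa_0I=\kappa_0QK+KQ$ has row sums at most $\kappa\beta^\sigma$, which proves the first bound.

The second follows from $w_i^\sigma\le\sum_jQ_{ij}(v_j+|s_j|^\sigma)$, and the third from Markov's inequality. □

### 3.3. Decay of the error

We first examine a block near one of its zeros.

**Lemma 3.4.** *Suppose that* A1–A4 *and* (3.5) *hold.*

(i) *If $|p_i(x_i)|<2\tau$, $|D_i|\le1/(40\mu)$, and block $i$ is not disturbed, then it is quiet at $x^+$.*

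(ii) *If block $i$ is quiet at $x$, then $|D_i|\le1/(40\mu)$ and $|s_i|\le2\mu(|c_i(x)|+w_i)$. If it is also not disturbed, then $|c_i(x^+)|\le\frac12|c_i(x)|+3w_i$.*

*Proof.* (i) By (3.1), $|(p_i'+D_i)^{-1}|\le2\mu$. Hence (3.7) and (3.8) give $|s_i|\le2\mu(2\tau+\delta)\le5\mu\tau$. By (3.1) again, the error in linearizing $p_i$ is at most $|s_i|/(40\mu)$. Therefore

$$|p_i(x_i^+)|\le|h_i|+|D_is_i|+\frac{|s_i|}{40\mu}\le\delta+\frac\tau4\le\frac\tau2,$$

and $|c_i(x^+)|\le\tau/2+\delta\le\tau$.

(ii) In the uniform variant, the bound on $D_i$ follows from $\eta\le\eta_1$. In the selective variant $D_i=0$, because the singular values of $J_{ii}$ are at least $1/\mu-\beta\ge\tau$. The bound on $s_i$ follows from $(p_i'+D_i)s_i=-c_i-(g's)_i$.

Finally, $c_i(x^+)$ is the sum of $-D_is_i$ and the errors in linearizing $p_i$ and $g_i$. For an undisturbed block its norm is at most $|s_i|/(20\mu)+2w_i$, which gives the last claim. □

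An intermediate block need not improve in one step, but it has a fixed chance of descending through the sets $O_l$. We combine this with the contraction of quiet and far blocks, much as drift and minorization are combined in proofs of Harris's theorem [9].

Let $q=(\delta/2)^{r^2}$. Put $a_i(x)=(q/2)^l$, where $l$ is the least index with $(p_i,x_i)\in O_l$, and put $a_i(x)=0$ if there is none. Let $\phi_i(x)=0$ for a quiet block and $\phi_i(x)=1-a_i(x)$ otherwise.

**Lemma 3.5.** *Suppose that* A1–A4 *and* (3.5) *hold. There are $\zeta>0$ and $\gamma\in(0,\frac12)$, depending only on $\mathcal P,\sigma,\eta,\tau$, such that $V_i=\phi_i+\zeta v_i$ satisfies*

$$\zeta v_i\le V_i\le(1+\zeta)v_i,\qquad \mathbb EV_i(x^+)\le(1-2\gamma)V_i(x)+\mathcal R_i.$$

*Proof.* The first inequalities hold because $0\le\phi_i\le v_i$. Note also that $v_i(x^+)\le\max(1,|x_i^+|^\sigma)$.

*Quiet blocks.* If block $i$ is quiet and undisturbed, Lemma 3.4 shows that it stays quiet and that $v_i(x^+)\le2^{-\sigma}v_i+3w_i^\sigma$. If it is disturbed, Lemma 3.4(ii) gives $v_i(x^+)\le\kappa(1+w_i^\sigma)$. By Lemma 3.3,

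$$\mathbb E\phi_i(x^+)\le\mathcal R_i,\qquad \mathbb Ev_i(x^+)\le2^{-\sigma}v_i+\mathcal R_i. \tag{3.9}$$

*Descent through the sets $O_l$.* We claim that every block that is not quiet satisfies

$$\mathbb E\phi_i(x^+)\le\phi_i-a_i+\mathbb P(i\text{ is disturbed}). \tag{3.10}$$

This is clear if $a_i=0$. It is also clear if $|g_i(x)|>\delta$, because the block is then surely disturbed and $\phi_i\ge a_i$. Otherwise let $a_i=(q/2)^l$.

If $l=1$, the event $|D_i|\le1/(40\mu)$ has probability at least $q$. On this event an undisturbed block becomes quiet, by Lemma 3.4(i).

If $l\ge2$, then $|c_i|\ge2\tau-\delta>\tau$, so $i\in\mathcal I$. With probability at least $q$, the entries of $\Xi_i$ lie within $\delta$ of those of the matrix $\Xi_0$ in Lemma 3.1. On this event an undisturbed block moves into $O_{l-1}$, by (3.7) and (3.8).

In both cases

$$\mathbb E\phi_i(x^+)\le1-(q/2)^{l-1}\big(q-\mathbb P(i\text{ is disturbed})\big),$$

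which implies (3.10).

*Far and intermediate blocks.* For a far block, (3.3), (3.7), and (3.8) give $|x_i^+|\le\lambda_1|x_i|+w_i$, and (3.3) also gives $\lambda_1|x_i|\ge1$. For an intermediate block, $v_i(x^+)\le1+R^\sigma+|s_i|^\sigma$. Lemma 3.3 therefore provides a constant $\kappa_1$ such that

$$\mathbb Ev_i(x^+)\le\begin{cases}\lambda_1^\sigma v_i+\mathcal R_i&\text{for a far block},\\ \kappa_1+\mathcal R_i&\text{for an intermediate block}.\end{cases} \tag{3.11}$$

*Conclusion.* Intermediate blocks have $a_i\ge(q/2)^m$. Choose $\zeta=(q/2)^m/(2\kappa_1)$. By (3.9)–(3.11), and apart from a term $\mathcal R_i$, the expected decrease of $V_i$ is at least

$$\zeta(1-2^{-\sigma})v_i,\qquad \tfrac12(q/2)^mv_i,\qquad \zeta(1-\lambda_1^\sigma)v_i$$

for quiet, intermediate, and far blocks, respectively. Since $v_i\ge V_i/(1+\zeta)$, the result follows. □

We can now state our main result.

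**Theorem 3.6.** *Let $0<\sigma<1$ and suppose that* A1, A2, *and* A4 *hold. There are $\beta_0,\kappa>0$ and $\gamma\in(0,1)$, depending only on $\mathcal P,\sigma,\eta,\tau$, with the following property. For every $n$, every coupling satisfying* A3 *with $\beta\le\beta_0$, and every $x^0$, Algorithm* 2.1 *is almost surely well defined and converges to a zero of $c$. For all $i$, $k$, and $\epsilon\in(0,1)$,*

$$\mathbb P\big(|c_i(x^k)|>\epsilon\big)\le\kappa\left(\frac{1+\|x^0\|_\infty}{\epsilon}\right)^{\sigma}(1-\gamma)^k. \tag{3.12}$$

*In particular, $\|c(x^k)\|_\infty\le\epsilon$ with probability at least $1-\nu$ whenever*

$$k\ge\frac1\gamma\log\frac{\kappa\,n\,(1+\|x^0\|_\infty)}{\nu\,\epsilon}.$$

*Proof.* Every step exists almost surely, by Lemma 3.2. Let $W_k=\max_i\mathbb EV_i(x^k)$, where the expectation now covers the whole run. The matrix defining $\mathcal R_i$ in Lemma 3.5 does not depend on the iterate, so

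$$W_{k+1}\le\big(1-2\gamma+\kappa\beta^\sigma/\zeta\big)W_k.$$

Choose $\beta_0$ so that (3.5) holds and this factor is at most $1-\gamma$. Then

$$\mathbb Ev_i(x^k)\le\kappa(1+\|x^0\|_\infty)^\sigma(1-\gamma)^k. \tag{3.13}$$

A block with $v_i\le\epsilon^\sigma$ is quiet and has $|c_i|\le\epsilon$. Markov's inequality thus gives (3.12), and a union bound gives the iteration count.

By (3.13) and Lemma 3.3, the series $\sum_k|s_i^k|^\sigma$ and $\sum_kv_i(x^k)$ have finite expectations, so they converge almost surely. Hence $x^k$ converges and $c(x^k)\to0$. □

The selective variant ends as the exact Newton method. Suppose that all blocks are quiet, and decrease $\beta_0$ if necessary. Lemma 3.4 then gives $\|s\|_\infty\le3\mu\|c\|_\infty$ and $w_i\le\min(\delta/2,\|c\|_\infty/12)$. All blocks thus stay quiet, $D=0$, and $\|c\|_\infty$ is multiplied by at most $3/4$ at each step. If $J$ is also Lipschitz in the norm $\|\cdot\|_\infty$ on $\{\|x\|_\infty\le R\}$, uniformly in $n$, convergence is quadratic. The dependence on the accuracy then becomes $\log\log(1/\epsilon)$.

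**Corollary 3.7.** *Let $p$ be a real polynomial of degree at least two that has a real zero and whose real zeros are simple. Suppose that* A4 *holds for $\mathcal P=\{p\}$. For every $\Delta$ there is $b>0$ such that the conclusions of Theorem* 3.6 *hold for*

$$p(x_i)+(Bx)_i=0,\qquad i=1,\dots,n,$$

*whenever $B$ has at most $\Delta$ nonzero entries per row, each of modulus at most $b$. The basins are dense if all zeros of $p$ are real, and also for the cubic in* (1.3).

*Proof.* Assumptions A1 and A2 are immediate, and A3 holds with $\sigma=\frac12$ and $\beta=\Delta^2b$. The case of real zeros is Barna's theorem [3].

For the cubic, the only critical point of the Newton map other than the zeros is $0$. Its orbit begins $0,\ 16/15,\ -1.86\ldots$. On $(-\infty,-1)$ the cubic is increasing and concave, so this orbit converges to the real zero. The Newton map is therefore hyperbolic: it is expanding on its Julia set, and all other orbits converge to zeros [14, section 19].

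If the Julia set contained a real interval, its images would be arcs of unbounded length in $\mathbb R\cup\{\infty\}$. They would eventually contain the real zero, which is impossible. So the real points outside the Julia set are dense, and their orbits converge to the real zero. □

The theorem also applies to some strongly coupled problems. Suppose that a system contains further unknowns that enter linearly and can be eliminated using further linear equations. Newton's method performs this elimination implicitly. If the uniform perturbation is applied only to the nonlinear blocks, their iterates are those of Algorithm 2.1 on the reduced system. Only that system needs to satisfy A1–A4.

## 4. The cost of safeguards and the role of sparsity

### 4.1. Line searches

Let $p$ be a real polynomial of degree $d$ such that $p^2$ has a nondegenerate local minimizer that is not a zero. After a translation,

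$$p'(0)=0,\qquad p(0)p''(0)>0. \tag{4.1}$$

In sections 4.1 and 4.2 we take $c_i(x)=p(x_i)$ and draw $x^0$ uniformly from $[-1,1]^n$. We assume that $n$ is large and, in the selective variant, that $\tau<|p(0)|$. The latter holds under A1 and A4.

We consider iterations satisfying

$$x^{k+1}=x^k+t_ks^k,\qquad t_k\ge0,\qquad \|c(x^k)\|_\infty\le M\quad\text{for all }k, \tag{4.2}$$

where $M\ge1$. Any line search that keeps the Euclidean residual norm below its initial value has this form, with $M=O(\sqrt n)$.

**Theorem 4.1.** *Suppose that* (4.1) *holds.*

(i) *Let $s^k$ be the exact Newton step. With probability at least $1-1/n$, every choice of step lengths satisfying* (4.2) *leaves $\|c(x^k)\|_\infty\ge|p(0)|$ for*

$$1\le k\le\frac1\kappa\left(\frac{n}{M^{1/d}\log n}\right)^{1/4}.$$

(ii) *Let $s^k$ be the step of Algorithm* 2.1. *Let $t_k$ depend in any way on $x^0$ and on the perturbations drawn so far, subject to* (4.2). *For $k\ge1$, the probability that $\|c(x^l)\|_\infty<|p(0)|$ for some $l\le k$ is at most $\kappa kM^{1/d}(\log n)^2/n$.*

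*Proof.* By (4.2), all components of all iterates are bounded in modulus by some $\rho\ge1$ with $\rho\le\kappa M^{1/d}$.

(i) Let $F_t(u)=u-tp(u)/p'(u)$, with $F_0$ the identity. Choose $\omega\in(0,1]$ so that, on $[-\omega,\omega]$, we have $|p|\ge|p(0)|$ and $p/p'=\alpha/u+e(u)$, where $\alpha>0$ and $e$ is smooth.

For small $t>0$, every $y$ with $|y|\le\omega/2$ has one preimage $u_\pm(y)$ under $F_t$ on each side of $0$ in this interval. These satisfy

$$u_\pm=f_\pm(y+te(u_\pm)),\qquad f_\pm(z)=\tfrac12\Big(z\pm\sqrt{z^2+4\alpha t}\Big).$$

The identity $f_+'+f_-'=1$ is Boole's observation that $u\mapsto u-\alpha t/u$ preserves length; see [1]. We also have $0<f_\pm'<1$ and $|f_\pm''|\le1/(4\sqrt{\alpha t})$. Differentiating the relation for $u_\pm$, we find a constant $\kappa_2$ such that

$$|u_\pm(y)|\le|y|+\kappa_2\sqrt t,\qquad u_+'(y)+u_-'(y)\ge1-\kappa_2\sqrt t. \tag{4.3}$$

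Fix an integer $N\ge1$. Put $t_*=\kappa_3/N^2$ and $\ell=\min(\alpha,1)\,t_*/(4\rho)$. Choose $\kappa_3$ so small that (4.3) holds for $t\le t_*$, that $N\kappa_2\sqrt{t_*}\le\omega/4$, that $\ell\le\omega/4$, and that $|p/p'|\ge\alpha/(2\ell)$ for $0<|u|\le\ell$.

For $\mathbf t\in[0,t_*]^N$, let

$$S_{\mathbf t}=\{u\in[-1,1]:|F_{t_{N-1}}\circ\dots\circ F_{t_0}(u)|\le\ell\}.$$

Pulling $[-\ell,\ell]$ back with (4.3) shows that $S_{\mathbf t}$ has length at least $\ell$.

We now use two standard results. First, a family of sets with $N$ real parameters, for which membership is decided by $O(N)$ arithmetic operations and comparisons, has Vapnik–Chervonenkis dimension $O(N^2)$ [7]. Second, for a family of dimension $V$, a sample of $O(\epsilon^{-1}(V\log(1/\epsilon)+\log n))$ independent points meets every member of probability at least $\epsilon$, except with probability $1/n$ [4].

Take $\epsilon=\ell/2$, so that $1/\epsilon\le\kappa\rho N^2$. If $N^4\le n/(\kappa\rho\log n)$, then with probability at least $1-1/n$ every $S_{\mathbf t}$ contains a component of $x^0$.

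On this event, suppose that $k\le N$ and $t_0,\dots,t_{k-1}\le t_*$. Padding these step lengths with zeros, we find $i$ with $|x_i^k|\le\ell$. Thus $|c_i(x^k)|\ge|p(0)|$. If the next step is defined, the bound $|x_i^{k+1}|\le\rho$ forces $t_k\alpha/(2\ell)\le2\rho$, so $t_k\le t_*$. Induction on $k$ proves (i).

(ii) Choose $\omega\in(0,\frac12]$ so that $|p'|\le\eta/2$ and $|p|\ge|p(0)|$ on $[-2\omega,2\omega]$. Let $\mathcal A_k$ be the set of $i$ with $|x_i^0|\le\omega$ and $|x_i^l|\le2\omega$ for all $l\le k$. Except with probability $e^{-\omega n/8}$, we have $|\mathcal A_0|\ge\omega n/2$. Let $T$ be the first $k$ with $|\mathcal A_k|<\omega n/4$. It suffices to bound $\mathbb P(T\le k)$.

Given the past, the steps $s_i^l=-p(x_i^l)/(p'(x_i^l)+\eta\Xi_i)$, $i\in\mathcal A_l$, are independent, and

$$\frac1{\kappa y}\le\mathbb P(|s_i^l|>y)\le\frac\kappa y\qquad(y\ge\kappa). \tag{4.4}$$

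For $l<T$, one of them therefore exceeds $n/(\kappa\log n)$ in modulus, except with conditional probability $1/n$. This forces $t_l\le t_*$, where now $t_*=\kappa\rho(\log n)/n$. By (4.4), the sum

$$Z=\sum_{l<k}\ \sum_{i\in\mathcal A_l}\min(\omega,t_*|s_i^l|)$$

has expectation at most $\kappa knt_*\log n\le\kappa k\rho(\log n)^2$.

If $T\le k$ and none of the exceptional events occurs, at least $\omega n/4$ components have moved by more than $\omega$. Then $Z\ge\omega^2n/4$, and Markov's inequality completes the proof. □

For (1.3) with $B=0$ we have $d=3$ and $M=O(\sqrt n)$. With probability tending to one, a monotone line search then needs more than $n^{1/5}$ iterations along exact Newton steps, and more than $n^{4/5}$ along perturbed ones. Accepting every perturbed step needs $O(\log n)$.

### 4.2. The multidimensional filter

The filter test of [8] does not itself bound the residual, so Theorem 4.1 does not apply to it. Take one group per equation and the margin based on the stored entry. The test accepts $x^k$ against an earlier iterate $x^l$ if

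$$|c_j(x^k)|<|c_j(x^l)|-\gamma_\theta\|c(x^l)\|_2\quad\text{for some }j. \tag{4.5}$$

**Proposition 4.2.** *Suppose that* (4.1) *holds and $\gamma_\theta\le1/(2\sqrt n)$, and let $k_*=\lfloor\frac15\log n\rfloor$. With probability tending to one, the iterates of Algorithm* 2.1 *satisfy $\|x^k\|_\infty\ge\sqrt n$ for $1\le k\le k_*$, and* (4.5) *holds for all $1\le l<k\le k_*$.*

*Proof.* As $|u|\to\infty$, one step multiplies $u$ by $1-1/d+o(1)$. Outside a fixed interval it therefore keeps at least a third of $|u|$ and more than halves $|p(u)|$. By (4.4), $\|x^1\|_\infty\ge n^{3/4}$ with probability tending to one. This proves the first claim.

Given $l$, let $j$ index the largest residual at $x^l$. Condition (4.5) holds if $|c_j(x^k)|<\frac12|c_j(x^l)|$. When $\|x^l\|_\infty\ge\sqrt n$, this can fail only if component $j$ later jumps from the fixed interval to distance at least $\sqrt n/\kappa$. By (3.2) and (3.6), such a jump has conditional probability at most $\kappa/\sqrt n$ per step. The total probability is $O(k_*^2/\sqrt n)$. □

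The first claim shows that the term $\log n$ in Theorem 3.6 is necessary. The second shows that the filter tolerates the large intermediate residuals during the first $k_*$ steps. Under the assumptions of Theorem 3.6, the expected proportion of residuals above a fixed tolerance has by then fallen to $O(n^{-\gamma/5})$.

### 4.3. Dense coupling

For $\sigma=1$, assumption A3 is an ordinary bound on row sums. This is not enough, however small the bound.

**Theorem 4.3.** *Let $\eta>0$ and $\tau,\beta\in(0,\frac12]$. For every $n$ there is a system with at least $2^n$ zeros, satisfying* A1–A3 *with $\mathcal P=\{u^2-1\}$ and $\sigma=1$, on which both variants of Algorithm* 2.1, *started uniformly in $[-1,1]^n$, satisfy*

$$\mathbb P\big(\|c(x^l)\|_\infty<1\text{ for some }1\le l\le k\big)\le ke^{-\chi n}.$$

*Here $\chi>0$ is independent of $n$ and $k$.*

This family has dense basins, so A4 can be met.

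*Proof.* Take a smooth $\psi$ with $|\psi'|\le1$ that equals $0$ on $(-\infty,1]$ and $2$ on $[4,\infty)$. Set

$$c_i(x)=x_i^2-1+\psi\Big(\frac\beta n\sum_j\sqrt{1+x_j^2}\Big).$$

Then A3 holds with $b_{ij}=\beta/n$, and every point of $\{\pm1\}^n$ is a zero.

The first step is that of the uncoupled equations $u^2-1=0$. Later steps are those of the uncoupled equations $u^2+1=0$, as long as

$$\frac1n\sum_j|x_j^l|\ge\frac4\beta. \tag{4.6}$$

While (4.6) holds, all residuals are at least one. We may therefore study $n$ independent copies of the scalar chain $u^l$ that takes these steps. We claim that

$$\mathbb P(|u^l|>y)\ge\frac1{\kappa y}\qquad\text{for all }l\ge1\text{ and }y\ge\kappa. \tag{4.7}$$

As in (4.4), a step from $U=\{|u|\le\min(\eta/4,1/2)\}$ produces such a tail. Hence (4.7) holds for $l=1$. Outside a fixed interval, one step multiplies $|u|$ by a number between $1/4$ and $3/4$. The tail therefore persists, with a smaller constant, for any fixed number of steps.

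The same contraction and (3.6) show that $\sup_l\mathbb E|u^l|^{1/2}<\infty$. So there is a compact interval that contains $u^l$ with probability at least $1/2$, for every $l$.

The exact Newton map for $u^2+1$ sends $\cot\theta$ to $\cot2\theta$, so the iterated preimages of $0$ are dense. The possible results of one perturbed step contain an interval. By continuity and compactness, from any point of the compact interval the chain visits $U$ within a fixed number $m'$ of steps, with probability bounded below. Applying this at time $l-m'-1$ proves (4.7) for $l\ge m'+2$. Smaller $l$ are covered by the tail of $u^1$.

By (4.7), there is $Y$ with $\mathbb E\min(|u^l|,Y)\ge8/\beta$ for all $l\ge1$. Hoeffding's inequality shows that the independent copies violate (4.6) at a given time with probability at most $e^{-\chi n}$. A union bound completes the proof. □

## 5. Further comments and perspectives

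We have identified a class of large systems, allowing singular Jacobians and many spurious minimizers, on which a perturbed Newton method needs no safeguard. The residual norm may grow by a power of $n$ while the expected error of each block, measured by a fractional power, decreases geometrically. A line search responds to the few worst blocks and slows all the others. This gives a quantitative form to the difficulty with unbalanced nonlinearities described by Cai and Keyes [6].

Several limitations remain. The threshold $\beta_0$ is obtained by compactness and tends to zero with $\eta$. The perturbation cannot simply be omitted from Theorem 3.6: an exact step may be undefined, and the block $u^3-2u+2$ has an attracting Newton cycle. We do not know under what further conditions the exact iteration succeeds on coupled systems from a random start. Nor do we claim that the test problems of [8] satisfy our assumptions.

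Our lower bounds concern line searches and do not cover trust-region steps. Proposition 4.2 covers only the first phase of the iteration on uncoupled systems. It would be useful to find a filter that keeps its general stationarity guarantee and also finds a zero in $O(\log n)$ iterations under A1–A4.
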